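# Minimax Estimation of Additive Models with Homogeneous Components when Inputs Are Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity lets an additive component in $d$ continuously distributed inputs be estimated as if it had $d-1$ arguments. We determine what remains of this result when the inputs are integers, so that only rational input mixes are observed. We assume a known nonzero degree, Hölder smoothness at least one, Gaussian errors, a power law for firm size whose tail is not too heavy, and overlap and dimension conditions on the other regressors. We then find the minimax risk, up to constant factors, at every interior input mix and for every large sample size. The risk decays polynomially everywhere, but its order depends on the Diophantine type of the mix. At almost every mix it decays more slowly than with continuous inputs. Integrated risks show a phase transition. If the smoothness exceeds one, marginal products can be estimated at integer input vectors, but only at the slowest rate found anywhere. One linear procedure attains all these bounds without using the distribution of the regressors or any property of the second component.

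## 1 Introduction

Restrictions from economic theory can make a nonparametric estimator more precise. They can also carry information to points where there are no data. The second role matters when regressors are discrete, as workers, machines and head of cattle are. An unrestricted regression function is then easy to estimate on the support of the regressors (Delgado and Mora, 1995). Its values elsewhere are not identified, and neither are its derivatives.

Härdle, Kim and Tripathi (2001), henceforth HKT, study the model

$$Y_i=f_1(X_i)+f_2(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i$ has $d$ coordinates and $f_1$ is homogeneous of known degree $\alpha$. Building on Tripathi and Kim (2003), they estimate a twice differentiable $f_1$ at the rate $n^{-2/(d+3)}$. This is the optimal rate in $d-1$ dimensions. Their conditions require the regressors to have densities.

There is reason to think that densities are dispensable. A homogeneous function is determined by its dependence on input ratios, and ratios of integers are dense. However, an integer vector with nearly a prescribed mix of inputs must usually be large, and large firms are rare. How large it must be is a question of Diophantine approximation.

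Our objective is to find exactly how far the result of HKT extends to integer inputs. We let firm size follow a power law, as in Axtell (2001), so that firms of size about $Q$ carry a share $Q^{-\tau}$ of the information, with $\tau>0$. We assume $\alpha\ne0$, smoothness $\gamma\ge1$, Gaussian errors, and overlap and dimension conditions on $Z$. Theorem 1 then gives the order of the minimax risk at each interior mix $u$ for all large $n$.

One consequence is as follows. Suppose that $1,u_1,\dots,u_{d-1}$ are rationally independent, and let $\omega\in[d-1,\infty]$ be the exponent to which integer combinations of these numbers approximate zero. Along its slowest subsequence, the risk has the exponent of a regression in

$$d-1+\tau\,\frac{\omega}{1+\omega}$$

dimensions. So the rate of HKT is unattainable, in the minimax sense, at every such mix. When $\tau=1$, the worst mixes lose exactly the one dimension that homogeneity saved.

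The literature on optimal rates for additive components works with design densities; see Stone (1985), Horowitz, Klemelä and Mammen (2006) and Wahl (2014). Gaïffas (2005) allows the density to degenerate at a point. Kpotufe (2011) bounds the risk for Lipschitz functions by the design mass of small balls. For $\gamma>1$ ball masses do not give the right rate here, as Section 4 shows.

Our estimator is the minimax linear estimator of Sacks and Ylvisaker (1978) and Donoho (1994). Kolesár and Rothe (2018) use related bias bounds with a discrete regressor. The new work lies in evaluating the risk. Diophantine approximation has entered minimax theory before, through the operator in boxcar deconvolution (Johnstone and Raimondo, 2004). Measures with atoms on a dense set are studied in multifractal analysis (Aversa and Bandt, 1990). We follow a lattice across scales as in Kleinbock and Margulis (1999) and Schmidt and Summerer (2009). To our knowledge, no minimax rates were previously available for homogeneous functions of integer inputs.

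Section 2 introduces the geometry and the estimator. Section 3 states the results, and Section 4 applies them to firms whose sizes obey Zipf's law. Proofs are in the Appendix.

## 2 Estimation

### 2.1 Numeraire Approach with Integer Inputs

Put $p=d-1\ge1$ and use the last input as numeraire. Let $u(x)=(x_1,\dots,x_p)/x_d$, $U_i=u(X_i)$ and $\beta(u)=f_1(u,1)$. Model (1) becomes

$$Y_i=X_{di}^{\alpha}\beta(U_i)+f_2(Z_i)+\varepsilon_i .$$

We identify $\ell\in\mathbb Z^d$ with the affine function $\ell(v)=\ell\cdot(v,1)$ on $\mathbb R^p$. For an integer vector $x$ with $x_d>0$,

$$\ell(u(x))=0\quad\text{or}\quad|\ell(u(x))|\ge 1/x_d.\tag{2}$$

Suppose that $\ell$ is uniformly small on a ball. Then every small firm whose mix lies in that ball is confined to the hyperplane $\ell=0$. Such firms tell us about $\beta$ on the hyperplane, but large firms are needed to move off it. The same thing can happen again inside the hyperplane.

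A *rational flat* $F\subset\mathbb R^p$ is an affine subspace spanned by rational points. Let $V_F$ be the linear span of $\{(v,1):v\in F\}$. Let $\Delta(F)\ge1$ be the covolume of $\mathbb Z^d\cap V_F$ in $V_F$. For $v\in F$ and $h>0$ define

$$\|\ell\|_{F,v,h}=|\ell(v)|+h|\nabla_F\ell|,\qquad
\lambda(F,v,h)=\min\{\|\ell\|_{F,v,h}:\ \ell\in\mathbb Z^d,\ \ell\not\equiv0\text{ on }F\}.$$

Here $\nabla_F$ is the gradient along $F$. Thus $\|\ell\|_{F,v,h}$ is the maximum of $|\ell|$ on $F\cap B(v,h)$, where $B(v,h)$ is the closed ball. The minimum is attained, lies in $(0,1]$, and is continuous and nondecreasing in $h$.

### 2.2 Linear Procedure

Let $\|g\|_\gamma$ be the usual Hölder norm on $\mathbb R^p$. It bounds the derivatives of order less than $\gamma$ and the Hölder constant of those of order $\lceil\gamma\rceil-1$. Suppose that the error standard deviation is of order $X_d^{\alpha_0}$. Set $\hat\beta(u)=\sum_iw_iY_i$, where $w$ minimizes

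$$\sup_{\|g\|_\gamma\le1}\Big|g(u)-\sum_iw_iX_{di}^\alpha g(U_i)\Big|^2+\sum_iw_i^2X_{di}^{2\alpha_0}
\quad\text{subject to}\quad\sum_{i:Z_i=z}w_i=0\ \text{ for all }z.\tag{3}$$

The constraint removes $f_2$ exactly and takes the place of marginal integration. The minimizer is unique and continuous in $u$. When $\gamma>1$, we estimate a partial derivative of $\beta$ by replacing $g(u)$ in (3) with that derivative of $g$. The procedure uses only $\alpha$, $\alpha_0$ and $\gamma$.

## 3 Asymptotic Theory

We write $a\asymp b$ if $a/b$ is bounded above and away from zero. Let $D=[1/2,2]^p$, and let $D_0$ be a closed cube in its interior. We use the following conditions.

**A1.** The observations are i.i.d. The vector $X$ takes values in $\mathcal C=\{x\in\mathbb N^d:u(x)\in D\}$. For some $\kappa>0$, $P(X=x)\asymp x_d^{-d-\kappa}$ on $\mathcal C$.

**A2.** Let $S_k=\{x\in\mathcal C:2^k\le x_d<2^{k+2}\}$. For some $s\ge0$ and every $k\ge0$, there is a nonempty set $\mathcal Z_k$ with at most $C2^{ks}$ elements such that $P(Z=z\mid X=x)\ge c/|\mathcal Z_k|$ for all $x\in S_k$ and $z\in\mathcal Z_k$.

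**A3.** Given $(X,Z)$, $\varepsilon$ is $N(0,\sigma^2(X))$, with $\sigma(x)\asymp x_d^{\alpha_0}$.

**A4.** $\alpha\ne0$, and $\|\beta\|_\gamma\le L$ for some $\gamma\ge1$ and $L>0$. The function $f_2$ ranges over any class $\mathcal F_2$ of measurable functions that contains zero.

**A5.** $\tau:=\kappa-2(\alpha-\alpha_0)>0$.

**A6.** $\kappa+\max(d,s)<2\gamma+p+\tau$.

By A1, firm size has tail index $\kappa$. Condition A2 holds with $s=0$ if some value of $Z$ has conditional probability bounded away from zero. It also holds if $Z$ consists of $s$ integer inputs that grow with the firm, as when the joint law satisfies

$$P(X=x,Z=z)\asymp x_d^{-d-s-\kappa}\quad\text{on the support }\{x\in\mathcal C,\ z\in\mathbb N^s,\ x_d/4\le z_r\le4x_d\text{ for all }r\}.\tag{4}$$

Condition A4 covers a homogeneous, an unrestricted or a known second component. The lower bounds in Theorems 1 and 3 use neither A2 nor A6.

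For a fixed law of $(X,Z,\varepsilon)$, define the minimax risk

$$\mathcal R_n(u)=\inf_{\tilde\beta}\ \sup_{\beta,f_2}\big(E|\tilde\beta(u)-\beta(u)|^2\big)^{1/2}.$$

To describe it we construct a chain of rational flats, starting from $F_p=\mathbb R^p$ and $u_p=u$. Given a flat $F_j$ of dimension $j$ and a point $u_j\in F_j$, let $h_j$ be the unique solution of

$$n\,h^{2\gamma+j}\,\lambda(F_j,u_j,h)^{p+\tau-j}=\Delta(F_j).\tag{5}$$

Put $\lambda_j=\lambda(F_j,u_j,h_j)$, and let $\ell_j$ attain this minimum. If $\ell_j$ has no zero in $F_j\cap B(u_j,h_j)$, the chain stops. This always happens when $j=0$. Otherwise let $F_{j-1}=F_j\cap\{\ell_j=0\}$, and let $u_{j-1}$ be the orthogonal projection of $u$ on $F_{j-1}$. Summing over the stages of the chain, put

$$\rho_n(u)=\sum_j h_j^{\gamma}\,\frac{|\ell_j(u_j)|}{\lambda_j}.$$

We write $h_n(u)$ for the first bandwidth $h_p$.

**Theorem 1.** *Under A1–A6, uniformly over $u\in D_0$, all large $n$ and all choices of the minimizers $\ell_j$,*

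$$\mathcal R_n(u)\asymp\rho_n(u).$$

*If $\gamma>1$, the corresponding minimax risk for $\nabla\beta(u)$ is of order $h_n(u)^{\gamma-1}$. The procedure (3) attains both orders.*

To make the rate explicit, let $j(u)$ be the dimension of the smallest rational flat containing $u$. Let $\omega(u)$ be the supremum of those $\theta\ge0$ for which $0<|\ell(u)|\le|\ell|^{-\theta}$ has infinitely many solutions $\ell\in\mathbb Z^d$. Dirichlet's theorem gives $\omega(u)\ge j(u)$, and $\omega(u)=0$ at rational points. Define

$$\delta(u)=j(u)+\{p+\tau-j(u)\}\frac{\omega(u)}{1+\omega(u)},$$

where the fraction is one if $\omega(u)=\infty$. Almost every $u$ has $j(u)=\omega(u)=p$, so that $\delta(u)$ equals $\delta_0=p+p\tau/d$. Put

$$r_n=n^{-\gamma/(2\gamma+\delta_0)},\qquad \bar h_n=n^{-1/(2\gamma+p+\tau)},\qquad q_*=\frac{d(2\gamma+\delta_0)}{\gamma\tau}.$$

**Corollary 2.** *Assume A1–A6.*

*(i) For every $u\in D_0$,*

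$$\limsup_{n\to\infty}\frac{\log\mathcal R_n(u)}{\log n}=-\frac{\gamma}{2\gamma+\delta(u)}.$$

*(ii) If $u\in D_0$ is badly approximable, meaning that $|\ell(u)|\ge c|\ell|^{-p}$ for all $\ell\ne0$, then $\mathcal R_n(u)\asymp r_n$. For almost every $u\in D_0$,*

$$\limsup_{n\to\infty}\frac{\log\{\mathcal R_n(u)/r_n\}}{\log\log n}=\frac1{q_*}.$$

*(iii) $\sup_{u\in D_0}\mathcal R_n(u)\asymp\bar h_n^\gamma$.*

*(iv) At a fixed rational $u\in D_0$, $\mathcal R_n(u)\asymp n^{-1/2}$. If $\gamma>1$, the minimax risk for $\nabla\beta(u)$ is of order $\bar h_n^{\gamma-1}$ there, which is the largest order it has on $D_0$.*

The marginal products are $\nabla f_1(x)=x_d^{\alpha-1}(\nabla\beta,\ \alpha\beta-u\cdot\nabla\beta)$, evaluated at $u=u(x)$. By (iv), the input vectors that firms actually use are the easiest points for estimating output and the hardest for estimating marginal products.

Next, let $\mathcal R_{n,q}$ be the minimax value of $\big(E\int_{D_0}|\tilde\beta-\beta|^q\big)^{1/q}$.

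**Theorem 3.** *Under A1–A6, for each $1\le q<\infty$,*

$$\mathcal R_{n,q}\asymp
\begin{cases}
r_n,&q<q_*,\\
r_n(\log n)^{1/q},&q=q_*,\\
\bar h_n^{\gamma+1/q},&q>q_*.
\end{cases}$$

*The estimator (3) attains these orders.*

Below $q_*$ the risk comes from typical mixes. Above $q_*$, a strip along a single rational hyperplane accounts for its order.

These rates do not depend on $\mathcal F_2$, so nothing is lost in order by not knowing the second component. For an unrestricted $f_2$, the bound on $s$ in A6 is sharp, apart from the case of equality.

**Proposition 4.** *Assume A1, A3–A5 and (4), and let $\mathcal F_2$ contain all functions. If $\kappa+d<2\gamma+p+\tau<\kappa+s$, then for large $n$,*

$$\sup_{u\in D_0}\mathcal R_n(u)\ge c\,n^{-2\gamma/(2\gamma+p+\tau+\kappa+s)}.$$

*This exceeds by a power of $n$ the order $\bar h_n^\gamma$ obtained when $f_2$ is known.*

## 4 Application

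### 4.1 Setup

Take $\gamma=2$, as in HKT. Let firm size obey Zipf's law, $\kappa=1$, and let the errors grow in proportion to $f_1$, so that $\alpha_0=\alpha$. Then $\tau=1$, and A6 says that $s<d+3$. We consider two inputs and four inputs. Four is the number of variable factors in the livestock production function of HKT.

### 4.2 Results

Table 1 lists the exponent $a$ in the rate $n^{-a}$. The first row is from HKT, and the others follow from Section 3.

**Table 1: Exponents of convergence rates**

| Target | $d=2$ | $d=4$ |
|---|---|---|
| $\beta(u)$, continuous inputs | $2/5$ | $2/7$ |
| $\beta(u)$, integer inputs, rational mix | $1/2$ | $1/2$ |
| $\beta(u)$, integer inputs, badly approximable mix | $4/11$ | $8/31$ |
| $\beta$ in $L^2$, integer inputs | $4/11$ | $8/31$ |
| $\beta(u)$, integer inputs, worst mix | $1/3$ | $1/4$ |
| Marginal products at an integer vector | $1/6$ | $1/8$ |

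With two inputs, $\omega(u)+1$ is the irrationality exponent of $u$. The golden ratio has rate $n^{-4/11}$. A Liouville number has rate $n^{-1/3+o(1)}$ along a subsequence.

The same case shows why the chain is needed. Let $u$ lie at distance $t=o(n^{-1/6})$ from a fixed reduced fraction $a/b\in D_0$. The function $bv-a$ gives $\lambda(\mathbb R,u,h)\le b(t+h)$, so $h_1\asymp n^{-1/6}$. By (2), any $\ell$ that does not vanish at $a/b$ has norm at least $1/b$. Hence $F_0=\{a/b\}$, and

$$\mathcal R_n(u)\asymp t\,n^{-1/6}+n^{-1/2}.$$

The ball $B(u,t)$ contains a fixed positive share of the data. Balancing bias against ball mass would therefore suggest the rate $t^2+n^{-1/2}$. At $t=n^{-1/4}$ this is $n^{-1/2}$, whereas the true rate is $n^{-5/12}$. The firms at $a/b$ reveal the level of $\beta$, but its slope has to be learned from much larger firms.

## 5 Conclusion

Under A1–A6, homogeneity permits estimation at every interior input mix even though the regressors are discrete. The price of discreteness depends on the arithmetic of the mix, and Theorem 1 gives it up to constants. We have not treated $\tau\le0$, smoothness below one or unknown smoothness. We also leave open how far smoothness of $f_2$ can relax A6.

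## Appendix

Throughout, $n$ is large. The constants $c$ and $C$ do not depend on $u$ unless we say so. Define the measure

$$\mu=\sum_{x\in\mathcal C}x_d^{-d-\tau}\,\delta_{u(x)} .$$

By A1 and A3, changing $\beta$ by $g$ gives a Kullback–Leibler divergence of at most $Cn\int g^2d\mu$. We use four published results.

* **Two-point bound** (Tsybakov, 2009, Chapter 2). If two laws have divergence at most $K$, the error probabilities of any test between them sum to at least $e^{-K}/2$.
* **Transference** (Banaszczyk, 1993). For a lattice of rank at most $d$, the covering radius times the length of the shortest nonzero dual vector is at most a constant depending on $d$.
* **Matrix Chernoff bound** (Tropp, 2012). Suppose that independent positive semidefinite $m\times m$ matrices have norms at most $R$, and their sum has mean $I$. Then the least eigenvalue of the sum is at least $1/2$, except with probability at most $me^{-1/(8R)}$.
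* **Khintchine–Groshev theorem** (Sprindžuk, 1979). The inequality $|\ell(u)|<|\nabla\ell|^{-p}(\log|\nabla\ell|)^{-a}$ has infinitely many integer solutions for almost every $u$ if $a=1$, and for almost no $u$ if $a>1$.

**Lemma 1 (Counting).** *Let $F$ be a rational flat of dimension $j$, let $v\in F\cap D$ and $h\le1$, and put $\lambda=\lambda(F,v,h)$ and $N(Q)=Q^{j+1}h^j/\Delta(F)$. Let $A\ge1$.*

*(a) If $Q\ge1/(A\lambda)$, at most $C_AN(Q)$ integer vectors $x$ satisfy $0<x_d\le Q$ and $u(x)\in F\cap B(v,Ah)$.*

*(b) There is a constant $A_0\ge1$ with the following property. Let $Q=A_0/\lambda$, and let $G$ be the set of integer vectors with $Q\le x_d\le2Q$ and $u(x)\in F\cap B(v,h)$. Then every polynomial $P$ of degree less than $\gamma$ satisfies*

$$\sum_{x\in G}P(u(x))^2\ge cN(Q)\sup_{F\cap B(v,h)}P^2 .$$

*(c) If $\ell\in\mathbb Z^d$ and $\|\ell\|_{F,v,h}\le A\lambda$, then*

$$\mu\big(F\cap B(v,Ah)\cap\{\ell\ne0\}\big)\le C_A\,h^j\lambda^{p+\tau-j}/\Delta(F).$$

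*Proof.* Write $x=(x',x_d)$, and identify the direction space of $F$ with $\mathbb R^j$. Map $V_F$ onto $\mathbb R^{j+1}$ by

$$x\mapsto y=Q^{-1}\big((x'-x_dv)/h,\ x_d\big).$$

Since $v$ is bounded, the image of $\mathbb Z^d\cap V_F$ is a lattice of covolume $\asymp1/N(Q)$. The dual of $\mathbb Z^d\cap V_F$ consists of the restrictions to $V_F$ of integer linear forms. So the dual of the image consists of the vectors $Q(h\nabla_F\ell,\ell(v))$. The nonzero ones have length at least $Q\lambda/\sqrt2$. By transference, the Voronoi cells of the image have radius at most $C/(Q\lambda)$.

In (a), the cells of the points being counted lie in a ball of radius $C_A$. Comparing volumes gives the bound.

For (b), normalize the supremum to one. Consider $P(v+hy'/y_{j+1})$ on $K=\{1\le y_{j+1}\le2,\ |y'|\le y_{j+1}\}$. Norms on polynomials of bounded degree are equivalent, so this function is $C$-Lipschitz on $K$. It therefore has absolute value at least $c$ on some ball of radius $c$ inside $K$. If $A_0$ is large, that ball contains at least $cN(Q)$ lattice points.

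In (c), $|\ell|\le A^2\lambda$ on $F\cap B(v,Ah)$. By (2), every contributing $x$ has $x_d\ge1/(A^2\lambda)$. Apply (a), with $A^2$ in place of $A$, and sum $Q^{-d-\tau}N(2Q)$ over $Q=2^i/(A^2\lambda)$, $i\ge0$. The sum is geometric because $j+1<d+\tau$. ∎

For stages other than the last, put $t_j=|u_j-u_{j-1}|\le h_j$. Denote the $j$th term of $\rho_n(u)$ by $T_j$. Since $|\ell_j(u_j)|=t_j|\nabla_{F_j}\ell_j|$,

$$T_j=\frac{t_jh_j^\gamma}{t_j+h_j}\asymp t_jh_j^{\gamma-1}\ \text{ before the last stage},\qquad T_j\asymp h_j^\gamma\ \text{ at the last stage}.\tag{6}$$

**Lemma 2 (The Chain).** *We have $h_p\le\bar h_n\le\lambda_p$. At each step, $h_{j-1}\le Ch_j$ and $\lambda_{j-1}\ge c\lambda_j$. Moreover, $h_j\ge n^{-1/(2\gamma)}$ at every stage.*

*Proof.* For $h\le1$ we have $\lambda(\mathbb R^p,u,h)\ge h$. So (5) gives $h_p\le\bar h_n$, and then $\lambda_p\ge\bar h_n$. The last assertion follows from $\lambda\le1\le\Delta$.

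We proceed by induction, which keeps $u_j$ in $D$ and $h_j\le1$. The minimizer $\ell_j$ is primitive in the dual lattice. Hence $\Delta(F_{j-1})$ equals $\Delta(F_j)$ times the Euclidean norm of $\ell_j$ on $V_{F_j}$. Because $t_j\le h_j\le1$, this norm is $\asymp|\nabla_{F_j}\ell_j|\asymp\lambda_j/h_j$. With (5) we get

$$n\,h_j^{2\gamma+j-1}\lambda_j^{p+\tau-j+1}\asymp\Delta(F_{j-1}).\tag{7}$$

Let $\ell$ attain $\lambda(F_{j-1},u_{j-1},h_j)$. On $F_j$ write $\ell=\ell^\circ+a\ell_j$, where $a$ is real and $\ell^\circ$ is constant in the direction normal to $F_{j-1}$. Then

$$\|\ell^\circ\|_{F_j,u_j,h_j}=\lambda(F_{j-1},u_{j-1},h_j).$$

Subtract from $\ell$ the integer multiple of $\ell_j$ nearest to $a\ell_j$. The result is an integer function that is not identically zero on $F_j$. Its norm is at most $\lambda(F_{j-1},u_{j-1},h_j)+\lambda_j/2$, and it is at least $\lambda_j$ by definition. So $\lambda(F_{j-1},u_{j-1},h_j)\ge\lambda_j/2$.

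By (7), the left side of (5) for stage $j-1$, evaluated at $h_j$, is at least $c\Delta(F_{j-1})$. It grows at least as fast as $h^{2\gamma}$, so $h_{j-1}\le Ch_j$. Comparing (7) with (5) at stage $j-1$ now gives $\lambda_{j-1}\ge c\lambda_j$. ∎

Consequently all the balls $B(u_j,h_j)$ lie in $D$. Also $2A_0/\lambda_j\le A_1/\bar h_n$ for some constant $A_1$. Define

$$\mathcal E(g)=n\sum_{x\in\mathcal C,\ x_d\le A_1/\bar h_n}x_d^{-d-\tau}g(u(x))^2 .$$

**Lemma 3 (Removing the Second Component).** *Outside an event of probability at most $\exp(-n^c)$, all functions $g$ and $b$ satisfy*

$$\mathcal E(g)\le C\sum_iX_{di}^{-2\alpha_0}\{X_{di}^\alpha g(U_i)+b(Z_i)\}^2 .$$

*Proof.* Fix $k$ with $2^k\le A_1/\bar h_n$, and write $S=S_k$ and $\mathcal Z=\mathcal Z_k$. Then $|S|\asymp2^{kd}$. On $S\times\mathcal Z$, the probabilities $P_{xz}=P(X=x,Z=z)$ are at least $\pi=c2^{-k(d+\kappa)}/|\mathcal Z|$. For $a\in\mathbb R^S$ and $b\in\mathbb R^{\mathcal Z}$, define the quadratic forms

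$$M_i(a,b)=\frac{\pi}{P_{X_iZ_i}}\,1\{X_i\in S,\ Z_i\in\mathcal Z\}\,\{a(X_i)+b(Z_i)\}^2 .$$

With bars denoting unweighted averages, their common mean is

$$M(a,b)=\pi\Big\{|\mathcal Z|\sum_x(a(x)-\bar a)^2+|S|\sum_z(b(z)-\bar b)^2+|S||\mathcal Z|(\bar a+\bar b)^2\Big\}.$$

By A6,

$$M_i\le\frac{3M}{\pi\min(|S|,|\mathcal Z|)}\le C2^{k\{\kappa+\max(d,s)\}}M\le Cn^{1-c}M .$$

Apply the matrix Chernoff bound modulo the kernel of $M$. It gives $\sum_iM_i\ge nM/2$ for all these $k$ simultaneously, outside an event of the stated probability.

Now take $a(x)=x_d^\alpha g(u(x))$. If $x\in\mathcal C$ and $2^k\le x_d<2^{k+1}$, then both $x$ and $2x$ belong to $S$. Homogeneity gives

$$(2^\alpha-1)^2a(x)^2\le2\{a(2x)-\bar a\}^2+2\{a(x)-\bar a\}^2 .$$

Since $\alpha\neq0$,

$$\sum_{i:X_i\in S}\{a(X_i)+b(Z_i)\}^2\ge cn2^{-k(d+\kappa)}\sum_{x\in\mathcal C,\ 2^k\le x_d<2^{k+1}}a(x)^2 .$$

Multiply by $2^{-2k\alpha_0}$ and sum over $k$. Each observation is counted at most twice. ∎

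Fix a smooth function $\chi$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. In the next lemma, $n$ in (5) need not be an integer.

**Lemma 4 (Least Favourable Functions).** *Let $j$ be a stage of the chain, and let $\ell\in\mathbb Z^d$ satisfy $\|\ell\|_{F_j,u_j,h_j}\le A\lambda_j$. Let $\Pi_j$ be the orthogonal projection on $F_j$. For a small constant $c_A>0$, the function*

$$g(v)=c_A\,h_j^\gamma\,\lambda_j^{-1}\,\ell(\Pi_jv)\,\chi\{(v-u_j)/h_j\}$$

*satisfies $\|g\|_\gamma\le L/2$ and $n\int g^2d\mu\le C_A$. If also $|u-u_j|\le h_j$, then*

$$\mathcal R_{\lfloor n\rfloor}(u)\ge c_A'\,h_j^\gamma\,|\ell(u_j)|/\lambda_j .$$

*Proof.* The affine factor $\lambda_j^{-1}\ell\circ\Pi_j$ is at most $2A$ in absolute value on $B(u_j,2h_j)$, and its gradient is at most $A/h_j$. Rescaling gives the bound on $\|g\|_\gamma$.

The function $g$ vanishes outside the union of $F_j\cap\{\ell\ne0\}$ and the sets $F_i\cap\{\ell_i\ne0\}$, $i>j$. By Lemma 2, for each $i\ge j$ it is supported in $B(u_i,Ch_i)$ and bounded by $C_Ah_i^\gamma$. Lemma 1(c) and (5) show that the $i$th set contributes at most $C_A$ to $n\int g^2d\mu$.

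Finally, $\Pi_ju=u_j$. Apply the two-point bound to $\beta=0$ and $\beta=g$, with $f_2=0$. ∎

**Proof of Theorem 1.** *Lower bound.* We show $T_j\le C\mathcal R_n(u)$ by downward induction on $j$. If $|u-u_j|\le h_j$, this is Lemma 4 with $\ell=\ell_j$. Otherwise $t_i>h_j/p$ for some $i>j$. Then (6), Lemma 2 and $\gamma\ge1$ give $T_i\ge ch_j^\gamma\ge cT_j$, and the induction hypothesis applies.

For the gradient, take $g$ from Lemma 4 with $j=p$ and $\ell=\ell_p$. If $|\ell_p(u)|\le\lambda_p/2$, then $|\nabla g(u)|\ge ch_p^{\gamma-1}$. Otherwise multiply $g(v)$ by $c(v_1-u_1)/h_p$, where the subscripts here denote first coordinates. This preserves the two bounds on $g$ in Lemma 4 and gives a gradient of the same order. The two-point bound completes the argument.

*Upper bound.* Suppose that $\|g\|_\gamma\le1$ and $\mathcal E(g)\le1$. At stage $j$, let $P$ be the Taylor polynomial of $g$ at $u_j$ of degree $\lceil\gamma\rceil-1$. Take $Q$ and $G$ from Lemma 1(b). By (5),

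$$\sum_{x\in G}g(u(x))^2\le CQ^{d+\tau}/n\le CN(Q)h_j^{2\gamma}.$$

Also $|g-P|\le Ch_j^\gamma$ on $B(u_j,h_j)$, and $|G|\le CN(Q)$ by Lemma 1(a). Lemma 1(b) therefore gives $|P|\le Ch_j^\gamma$ on $F_j\cap B(u_j,h_j)$. By equivalence of norms, $|\nabla_{F_j}P|\le Ch_j^{\gamma-1}$ there.

At the last stage this yields $|g(u_j)|\le Ch_j^\gamma$. At the other stages it yields

$$|g(u_j)-g(u_{j-1})|\le Ct_jh_j^{\gamma-1}+Ct_j^\gamma\le Ct_jh_j^{\gamma-1}.$$

Sum these bounds and use (6). After rescaling, every $g$ of finite Hölder norm satisfies

$$|g(u)|\le C\rho_n(u)\{\|g\|_\gamma+\mathcal E(g)^{1/2}\}.\tag{8}$$

If $\gamma>1$, stage $p$ gives the same inequality for $|\nabla g(u)|$, with $h_p^{\gamma-1}$ in place of $\rho_n(u)$.

Define $y(g,b)\in\mathbb R^n$ by $y_i=X_{di}^{-\alpha_0}\{X_{di}^\alpha g(U_i)+b(Z_i)\}$. On the event where Lemma 3 holds, (8) bounds the functional $(g,y(g,b))\mapsto g(u)$ by $C\rho_n(u)(\|g\|_\gamma+|y|)$. By the Hahn–Banach theorem, there are a functional $\phi$ on the Hölder space and a vector $w'\in\mathbb R^n$, both of norm at most $C\rho_n(u)$, such that

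$$g(u)=\phi(g)+w'\cdot y(g,b)\qquad\text{for all }g,b.$$

Taking $g=0$ shows that $w_i=w_i'X_{di}^{-\alpha_0}$ satisfies the constraint in (3). Taking $b=0$ shows that the criterion in (3) is then at most $C\rho_n(u)^2$. On the exceptional event the minimum is at most one, because $w=0$ is feasible.

Given the regressors, $\hat\beta(u)-\beta(u)$ is normal. Its squared mean and its variance are at most $C$ times the minimum of (3). Since $\rho_n(u)\ge cn^{-1/2}$ by (6) and Lemma 2, the exceptional event is negligible. Thus

$$E|\hat\beta(u)-\beta(u)|^q\le C_q\,\rho_n(u)^q\qquad\text{for every }q\ge1.\tag{9}$$

The same argument applies to each partial derivative. ∎

**Proof of Corollary 2.** Except in (iii), constants may depend on $u$.

(i) Let $F$ be the smallest rational flat containing $u$. Write $j=\dim F$ and $\lambda(h)=\lambda(F,u,h)$. No nonzero restriction to $F$ of an integer function vanishes at $u$. Only finitely many restrictions have $|\ell(u)|+|\nabla_F\ell|$ below a given bound. Hence $\lambda(h)/h\to\infty$ as $h\to0$.

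Suppose that $F_i\supsetneq F$ and $u_i=u$. One of a fixed finite set of integer functions defining $F$ is not identically zero on $F_i$, so $\lambda_i\le Ch_i$. For large $n$, the minimizer $\ell_i$ must therefore vanish on $F$. It follows that the chain reaches $F_j=F$ with $u_j=u$, and that all earlier terms are zero. By Lemma 2, $\rho_n(u)\le Ch_j^\gamma$. If $j=0$, then $\rho_n(u)=h_0^\gamma\asymp n^{-1/2}$.

Let $j\ge1$. A restriction with $|\ell(u)|\le1$ has an integer extension of length at most $C(1+|\nabla_F\ell|)$. So $\omega(u)$ can be computed from restrictions to $F$, with $|\nabla_F\ell|$ in place of $|\ell|$. Write $\delta_\theta=j+(p+\tau-j)\theta/(1+\theta)$.

If $\theta>\omega(u)$, every nonzero restriction satisfies $|\ell(u)|\ge c(1+|\nabla_F\ell|)^{-\theta}$. Consider separately gradients above and below $h^{-1/(1+\theta)}$. This gives $\lambda(h)\ge ch^{\theta/(1+\theta)}$, so $h_j\le Cn^{-1/(2\gamma+\delta_\theta)}$ by (5). If $\omega(u)=\infty$, use $\lambda(h)\ge ch$ instead. This proves the upper bound.

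If $0<\theta<\omega(u)$, there is a sequence of restrictions with $0<|\ell(u)|\le|\nabla_F\ell|^{-\theta}$ and $\ell(u)\to0$. Replace each by one that minimizes $|\ell(u)|$ among the nonzero restrictions whose gradient is no larger. The inequality is preserved. Put $h=|\ell(u)|/|\nabla_F\ell|$. Any competing restriction has either a larger gradient or a value at $u$ that is at least as large in modulus. Therefore

$$|\ell(u)|\le\lambda(h)\le\|\ell\|_{F,u,h}=2|\ell(u)|\le2h^{\theta/(1+\theta)}.\tag{10}$$

Choose the real number $n$ for which this $h$ solves (5) on $F$. Then $n\to\infty$ and $h\ge cn^{-1/(2\gamma+\delta_\theta)}$. Lemma 4 with $A=2$ gives $\mathcal R_{\lfloor n\rfloor}(u)\ge ch^\gamma$. Let $\theta\uparrow\omega(u)$.

(ii) Here $F=\mathbb R^p$, and Dirichlet's theorem gives $\lambda(h)\le Ch^{p/d}$. If $u$ is badly approximable, the argument above with $\theta=p$ gives the reverse inequality. So $h_p^\gamma\asymp r_n$. Moreover $|\nabla\ell_p|\le Ch_p^{-1/d}$, whence $|\ell_p(u)|\ge c\lambda_p$. Thus $\rho_n(u)\asymp r_n$.

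For almost every $u$ and every $\eta>0$, the Khintchine–Groshev theorem gives

$$|\ell(u)|\ge c(1+|\nabla\ell|)^{-p}\{\log(2+|\nabla\ell|)\}^{-1-\eta}\qquad(\ell\neq0).$$

Splitting at $|\nabla\ell|=(h|\log h|^{1+\eta})^{-1/d}$ gives $\lambda(h)^d\ge ch^p|\log h|^{-1-\eta}$ for small $h$. Hence $\mathcal R_n(u)\le Cr_n(\log n)^{(1+\eta)/q_*}$.

The same theorem gives infinitely many $\ell$ with $|\ell(u)|\le|\nabla\ell|^{-p}/\log|\nabla\ell|$. Choose them, and then $h$ and $n$, as for (10). The preceding lower bound on $|\ell(u)|$ shows that $\log|\nabla\ell|\asymp|\log h|$. Therefore $\lambda(h)^d\le Ch^p/|\log h|$, and $\mathcal R_{\lfloor n\rfloor}(u)\ge cr_n(\log n)^{1/q_*}$.

(iii) The upper bound follows from Lemma 2. For the lower bound, fix a nonconstant integer function $\ell$ whose zero set meets the interior of $D_0$. Take $u\in D_0$ at distance $\bar h_n$ from that set. Then $h_p\asymp\lambda_p\asymp|\ell(u)|\asymp\|\ell\|_{\mathbb R^p,u,h_p}\asymp\bar h_n$, and Lemma 4 applies.

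(iv) The first claim was proved in (i). At a rational point, $\lambda(\mathbb R^p,u,h)\asymp h$, so $h_p\asymp\bar h_n$. By Lemma 2, no point has a larger order. ∎

**Proof of Theorem 3.** We first show that

$$\mathcal R_{n,q}^q\asymp\int_{D_0}h_n(u)^{\gamma q}\,du.\tag{11}$$

The upper bound follows from (9), since $\rho_n(u)\le Ch_n(u)^\gamma$.

For the lower bound, Vitali's lemma gives finitely many disjoint balls $B(u^i,2h_n(u^i))$, with $u^i\in D_0$, whose fivefold dilates cover $D_0$. If $|v-u|\le10h_n(u)$, then

$$\lambda(\mathbb R^p,v,h_n(u))\ge\lambda(\mathbb R^p,u,h_n(u))/11,$$

so $h_n(v)\le Ch_n(u)$. The integral in (11) is therefore at most $C\sum_ih_n(u^i)^{\gamma q+p}$.

Let $g_i$ be the function of Lemma 4 at $u^i$, with $j=p$ and $\ell=\ell_p$. Its affine factor has maximum modulus one on $B(u^i,h_n(u^i))$. A fixed fraction of that ball lies in $D_0$, so

$$\int_{D_0}|g_i|^q\ge c\,h_n(u^i)^{\gamma q+p}.$$

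The supports are disjoint, so every sum $\sum_i\xi_ig_i$ with $\xi_i\in\{0,1\}$ has Hölder norm at most $L$. Changing one $\xi_i$ gives a bounded divergence. Put the uniform prior on the $\xi_i$ and apply the two-point bound on each ball, as in Assouad's lemma. This proves (11).

It remains to find the distribution of $h_n(u)$. Put $\underline h=n^{-1/(2\gamma+\delta_0)}$. For $\underline h\le h\le\bar h_n$, put $E=(nh^{2\gamma+p})^{-1/\tau}$, which is less than one. By (5), $h_n(u)\ge h$ if and only if $\lambda(\mathbb R^p,u,h)\le E$. Also

$$E^d/h^p=(h/\underline h)^{-\gamma q_*}\le1.$$

For each nonzero gradient, at most $C|\nabla\ell|$ of the strips $\{|\ell|\le E\}$ meet $D_0$. Each does so in measure at most $CE/|\nabla\ell|$. Hence, for all $H>0$ and $E\le1$,

$$\big|\{u\in D_0:\ |\ell(u)|\le E\text{ for some }\ell\text{ with }0<|\nabla\ell|\le H\}\big|\le CH^pE.\tag{12}$$

Taking $H=E/h$ gives $|\{u\in D_0:h_n(u)\ge h\}|\le CE^d/h^p$.

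For the reverse inequality we use the covering argument of Baker and Schmidt (1970). Let $\underline h\le h\le c\bar h_n$ with $c$ small, so that $H=E/(2h)$ is large. By Dirichlet's theorem, every $u$ has an $\ell$ with $0<|\nabla\ell|\le H$ and $|\ell(u)|\le C_1H^{-p}$.

Let $D_1$ be the cube concentric with $D_0$ and of half its side. By (12), for small $c_1$, the points that have such an $\ell$ with $|\nabla\ell|\le c_1H$ fill at most half of $D_1$. Every other point of $D_1$ is within $r=C_2H^{-d}$ of a hyperplane $\ell=0$ with $|\nabla\ell|\le H$. We may take $C_2\ge1$, and then $h\le r$.

Among these points choose at least $cr^{-p}$ whose balls of radius $2r$ are disjoint. The balls lie in $D_0$. In each ball, a fraction at least $ch/r$ is within $h$ of the corresponding hyperplane. There $\lambda(\mathbb R^p,u,h)\le2hH=E$. The total measure obtained is at least $ch/r\ge cE^d/h^p$.

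Thus $|\{u\in D_0:h_n(u)\ge h\}|\asymp(h/\underline h)^{-\gamma q_*}$ for $\underline h\le h\le c\bar h_n$, and the upper bound holds up to $\bar h_n$. Since $h_n(u)\le\bar h_n$,

$$\int_{D_0}h_n(u)^{\gamma q}\,du\asymp r_n^q\int_1^{\bar h_n/\underline h}y^{\gamma(q-q_*)-1}\,dy .$$

Finally, $(\bar h_n/\underline h)^{-\gamma q_*}=\bar h_n$. Evaluating the integral gives the three cases. ∎

**Proof of Proposition 4.** If $f_2$ is known, subtract it and discard $Z$. Corollary 2(iii) then applies with $s=0$.

Now let $f_2$ be unrestricted, and put $h=n^{-2/(2\gamma+p+\tau+\kappa+s)}$. Fix $\ell$ as in the proof of Corollary 2(iii), and take $u\in D_0$ at distance $h$ from its zero set. Let

$$g(v)=ch^{\gamma-1}\ell(v)\,\chi\{(v-u)/h\}.$$

Then $\|g\|_\gamma\le L$ and $|g(u)|\asymp h^\gamma$. Since $\lambda(\mathbb R^p,u,h)\asymp h$, Lemma 1(c) gives $\int g^2d\mu\le Ch^{2\gamma+p+\tau}$.

By (2), $g(U_i)\ne0$ implies $X_{di}\ge c/h$. Under (4), $P(Z=z)\le Cz_1^{-s-\kappa}$. So, given such an observation, the probability that another observation has the same value of $Z$ is at most $Cnh^{s+\kappa}$.

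Give the values $f_2(z)$ independent $N(0,A^2z_1^{2\alpha_0})$ priors. Compare the resulting mixtures for $\beta=0$ and $\beta=g$. Given the regressors, groups of observations with different values of $Z$ are independent. For a group of two or more, bound the divergence by its value when $f_2$ is revealed. For a single observation, the variance of $Y_i$ is at least $cA^2X_{di}^{2\alpha_0}$. The total divergence is therefore at most

$$Cnh^{2\gamma+p+\tau}\,(nh^{s+\kappa}+A^{-2}).$$

For each $n$, this is at most a fixed constant once $A$ is large enough. The two-point bound gives $\mathcal R_n(u)\ge ch^\gamma$. ∎
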